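# On the Number of Kalman Filters Needed in a Gaussian Mixture Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many Kalman filters are needed to process a given smooth measurement $y=h(x)+\sigma v$ with error $\varepsilon$. The prior and the noise are nonsingular Gaussian mixtures, the bank is chosen before $y$ is seen, and the error is the $L^1$ error of the unnormalized posterior, integrated over $y$. All counts hold for small $\varepsilon$, up to subpolynomial factors. Among banks that linearize $h$ and keep or inflate the measurement noise, the smallest has $(\sigma^2\varepsilon)^{-r/4}$ components, where $r$ is a dimension computed from the Taylor coefficients of $h$. If the noise may also be split, the number is $\sigma^{-r/2}$. For the classical bank of Extended Kalman Filters (EKFs), $r$ does not determine the answer, because the errors of overlapping components may or may not cancel. We obtain its exact exponent in three cases. It needs $(\sigma\varepsilon)^{-r/2}$ components if the measurements are convex, or if a combination of them has a definite Hessian in the nonlinear variables at one point. It is optimal among linearization banks if $h$ solves a uniformly elliptic equation in those variables and $r$ is their number. For quadratic measurements without a nontrivial common zero, its size is given by a determinant maximization problem, and intermediate exponents occur. The upper bound for linearization banks extends to recursive filtering over a fixed horizon when the process noise is nonsingular.**

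***Index Terms*—Convergence rate, Extended Kalman Filter, Filter banks, Gaussian mixture splitting, Lower bounds**

## I. Introduction

We study state estimation in the system

$$x_k=\mathrm F_{k-1}x_{k-1}+w_{k-1},\tag{1a}$$
$$y_k=h_k(x_k)+\sigma v_k,\tag{1b}$$

with state $x_k\in\mathbb R^n$, measurement $y_k\in\mathbb R^m$ and noise level $0<\sigma\le1$. The initial state and the noises are independent Gaussian mixtures (GMs). A Gaussian Mixture Filter (GMF) splits the prior into Gaussians on which $h_k$ is nearly affine and updates each with a Kalman-type filter [1]–[3]. The number of these filters is the usual measure of its cost.

Ali-Löytty [4] proved that a GMF built from EKFs converges weakly to the posterior at each fixed time. He also showed that it suffices to split the $d$ coordinates on which the measurement depends nonlinearly. This leaves three questions. How many components does a given accuracy require? Is $d$ the right dimension? Is anything lost by using EKFs in the bank?

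Later work has produced many splitting rules. They use statistical linearization [5], Hessians [6], [7], or tensor norms [8]. The binomial filter [6] minimizes the number of components within one family of splits, subject to a bound on a measure of nonlinearity. Tsampourakis and Elvira [9] choose a component covariance $\Sigma$ by a semidefinite program that balances Monte Carlo variance against the linearization bias $\operatorname{tr}(h_j''\Sigma)$. Model densities can also be decomposed into Gaussians in advance [10]. These works do not give a lower bound over all splittings, and so do not say how far any rule is from the best one.

The first contribution of this paper is a pair of matching upper and lower bounds for each smooth $h$ satisfying the growth condition of Section II. For fixed $\sigma$, the least error of a bank of $M$ linearized Kalman filters is $M^{-4/r+o(1)}$, where $r\le d$ is the *nonlinear dimension* of $h$, here assumed positive. The lower bound covers banks of EKFs, second order EKFs, and sigma-point filters with nonnegative weights. It concerns the unnormalized posterior, and banks that are chosen before the measurement is seen.

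The exponent is twice the one obtained by bounding each component's error separately, as is done in [4, Thm. 13]. Linearization errors of size $\delta$ have two effects. They shift the modelled measurement, at a cost $\delta/\sigma$, and they widen its distribution, at a cost $(\delta/\sigma)^2$. We show that suitable offsets make the shifts of overlapping components cancel. The widening cannot be undone unless the filters use less noise than the sensor has.

The second contribution concerns the EKF bank, which has no offsets to adjust. Convexity prevents the cancellation, an elliptic equation for $h$ permits it, and on the boundary between these cases there are further exponents. In planar positioning with two stations, for example, the best EKF bank has error $M^{-1+o(1)}$ for ranges and $M^{-2+o(1)}$ for logarithmic signal strengths, although $r=2$ for both.

Several tools are adapted from other fields. Covering a graph by flat pieces is a classical theme of anisotropic approximation [11] and affine geometry [12]. The definition of $r$ follows the pattern of the Newton distance [13] and the $G$-stable rank [14]. We choose component shapes using the convexity of Kempf and Ness [15], and join them using Hörmander's slowly varying metrics [16, Sec. 1.4]. High order approximation by Gaussians, and the way to keep its weights positive, come from [17], [18].

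Section II defines the banks and the nonlinear dimension, and Section III states the rates. The lower bounds are proved in Section IV and the upper bounds in Section V. Section VI gives the recursive filter, and Section VII gives examples.

## II. Banks of Kalman Filters

Until Section VI we consider a single update $y=h(x)+\sigma v$, with $x$ and $v$ independent. We make the following assumptions.

1) The prior density $p$ and the noise density $p_v$ are GMs with positive definite covariances. The density of $\sigma v$ is denoted by $p_\sigma$.

2) The measurement function is $h(x)=\bar h(x_{1:d})+\bar{\mathrm H}x$, where $1\le d\le n$ and $\bar h$ is $C^\infty$ outside a finite, possibly empty, set $\mathcal S\subset\mathbb R^d$. With $\tau(x)=\min(1,\operatorname{dist}(x_{1:d},\mathcal S))$,

$$\|h^{(k)}(x)\|\le C_k(1+|x|)^{C_k}\tau(x)^{-k},\qquad k\ge2.\tag{2}$$

This is the form used in [4], with more smoothness. It includes polynomials, ranges and logarithms of ranges. We write $\mathcal D=\{x:\tau(x)>0\}$, and $\mathrm N^\mu_\Sigma$ for a Gaussian density.

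*Definition 1 (Banks):* A bank of size $M$ is a joint density

$$q(x,y)=\sum_{i=1}^M\alpha_i\,\mathrm N^{\mu_i}_{\Sigma_i}(x)\,\pi_i\big(y-\ell_i(x)\big),\tag{3}$$

where the $\alpha_i$ are probability weights, $\Sigma_i>0$, and the maps $\ell_i$ are affine. It is

- a *free bank* if $\pi_i=\mathrm N^0_{\mathrm R_i}$ with arbitrary $\mathrm R_i>0$;
- a *linearization bank* if $\pi_i$ is the density of $\sigma v+\omega_i$, where $\omega_i\sim\mathrm N(0,\Omega_i)$ is independent of $v$ and $\Omega_i\ge0$;
- an *EKF bank* if $\pi_i=p_\sigma$, $\mu_i\in\mathcal D$ and $\ell_i(x)=h(\mu_i)+h'(\mu_i)(x-\mu_i)$.

The posterior $q(x|y)$ is computed by one Kalman update for each $i$ and each component of $\pi_i$. The second order EKF and statistical linearization with nonnegative weights give linearization banks. For them $\Omega_i$ is the covariance assigned to the linearization residual.

*Definition 2 (Error):* The error of a bank is

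$$\mathcal E=\iint\big|p(x)p_\sigma(y-h(x))-q(x,y)\big|\,\mathrm dx\,\mathrm dy.$$

The least sizes for which $\mathcal E\le\varepsilon$ is possible in the three classes are $M_{\rm free}$, $M_{\rm lin}$ and $M_{\rm EKF}$.

By the triangle inequality,

$$\mathrm E\,\|p(\cdot|y)-q(\cdot|y)\|_1\le2\mathcal E.\tag{4}$$

The $L^1$ error of the predicted density of $y$ is at most $\mathcal E$, and $\mathcal E$ is at most the sum of that error and the left side of (4). Thus $\mathcal E$ measures the posterior together with its normalizing constant.

*Definition 3 (Nonlinear dimension):* A basis $b_1,\dots,b_n$ of $\mathbb R^n$ and weights $a\in[0,\infty)^n$ are *feasible* at $x\in\mathcal D$ if

$$\partial_{b_1}^{\beta_1}\cdots\partial_{b_n}^{\beta_n}h(x)=0\quad\text{whenever }|\beta|\ge2\text{ and }a^T\beta<2.\tag{5}$$

Let $r(x)$ be the infimum of $\sum_ja_j$ over feasible pairs. The nonlinear dimension of $h$ is $r=\sup_{x\in\mathcal D}r(x)$.

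The weight $a_j$ corresponds to a component of width $\delta^{a_j/2}$ in direction $b_j$. Splitting the first $d$ coordinates corresponds to $a=(1,\dots,1,0,\dots,0)$, so $r\le d$.

Often $r$ can be found from second derivatives. Put

$$\rho(x)=\min\{\operatorname{codim}U_1+\operatorname{codim}U_2:\ h''(x)[U_1,U_2]=0\},$$

where $U_1,U_2$ are subspaces. This is the noncommutative rank of the span of the Hessians $h_j''(x)$ [19]. It is at least the rank of every matrix in that span.

*Theorem 4 (Properties of the nonlinear dimension):*

1) The infimum $r(x)$ is attained by an orthonormal basis and weights in $[0,2]$. It is lower semicontinuous in $x$ and invariant under affine changes of the state.
2) We have $r(x)\ge\rho(x)$, with equality if $h$ is quadratic.
3) If $m=1$, or if every $h_j$ is convex, then $r=\max_x\operatorname{rank}\sum_jh_j''(x)$.

*Proof:* See Appendix A. □

## III. Convergence Rates

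For positive functions of $(\sigma,\varepsilon)$, we write $A\preceq B$ if for every $\eta>0$ there are $C,\varepsilon_0>0$ such that

$$A\le C(\sigma\varepsilon)^{-\eta}B\qquad\text{for all }0<\sigma\le1,\ 0<\varepsilon\le\varepsilon_0.$$

We write $A\simeq B$ if also $B\preceq A$. The constants may depend on $h$, $p$ and $p_v$. Both theorems use assumptions 1) and 2).

*Theorem 5 (Optimal size of a bank):*

$$M_{\rm lin}\simeq(\sigma^2\varepsilon)^{-r/4},\qquad M_{\rm free}\simeq\sigma^{-r/2},\tag{6}$$
$$(\sigma^2\varepsilon)^{-r/4}\preceq M_{\rm EKF}\preceq(\sigma\varepsilon)^{-r/2}.\tag{7}$$

*Theorem 6 (Optimal size of an EKF bank):*

1) Suppose that every $h_j$ is convex on $\mathbb R^n$, or that some combination $\lambda^T\bar h$ has a positive definite Hessian at some point. Then
$$M_{\rm EKF}\simeq(\sigma\varepsilon)^{-r/2}.$$

2) Suppose that $\operatorname{tr}(\mathrm S\,\bar h_j'')=0$ on $\mathbb R^d\setminus\mathcal S$ for all $j$. Here $\mathrm S$ is a smooth function with values in a compact set of positive definite matrices, and $\|\mathrm S^{(k)}\|\le C_k\tau^{-k}$ for all $k$. Then
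$$M_{\rm EKF}\preceq(\sigma^2\varepsilon)^{-d/4}.$$
In particular, $M_{\rm EKF}\simeq M_{\rm lin}$ if $r=d$.

3) Suppose that $\bar h_j(\xi)=\frac12\xi^T\mathrm H_j\xi$ and that $\bar h(\xi)\ne0$ for $\xi\ne0$. Then $M_{\rm EKF}\simeq V^{-1/2}$, where
$$V=\max\big\{\det\Sigma:\ 0\le\Sigma\le\sigma\sqrt\varepsilon\,\mathrm I_d,\ \ |\operatorname{tr}(\mathrm H_j\Sigma)|\le\sigma\varepsilon\text{ for all }j\big\}.\tag{8}$$

Parts 1) and 2) lie on opposite sides of an alternative. By separation of convex sets, a space of symmetric matrices either contains a nonzero positive semidefinite matrix or is orthogonal to a positive definite one. Part 3) includes borderline cases in which the space contains nonzero semidefinite matrices, all of them singular.

## IV. Lower Bounds

We regard (3) as the law of $(x,y)$ given by a random index $I$, and denote probability under this law by $\mathrm P_q$. The true law of the residual $(y-h(x))/\sigma$ is that of $v$. Under a linearization bank the residual is $v+b$, where

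$$b=\big(\ell_I(x)-h(x)+\omega_I\big)/\sigma\tag{9}$$

is independent of $v$. The two residual laws are within $\mathcal E$ in $L^1$.

### A. Two lemmas

*Lemma 7 (Widening of the noise):* Let $b$ be independent of $v$, and let $\Delta$ be the $L^1$ distance between the densities of $v+b$ and $v$. Then

$$\mathrm E\min(|b|^2,1)\le C\Delta,\qquad\big|\mathrm E(b\,1_{|b|\le1})\big|\le C\Delta,$$

where $C$ depends only on $p_v$.

*Proof:* Choose $t_0>0$ so that the characteristic function of $v$ has modulus at least $1/2$ for $|t|\le t_0$. For such $t$ we have $|1-\mathrm Ee^{it^Tb}|\le2\Delta$. The average of $1-\cos(t^Tb)$ over this ball is at least $c\min(|b|^2,1)$, which gives the first bound. For the second, take imaginary parts with $t$ along each axis and use

$$|\sin(t^Tb)-t^Tb\,1_{|b|\le1}|\le C\min(|b|^2,1).\qquad\square$$

*Lemma 8 (Counting components):* Let $B\subset\mathcal D$ be a closed ball on which $r(x)\ge r_0>0$, and let $0<\eta<r_0/2$. There are $c,\kappa>0$ with the following property. If a bank satisfies $\|q_x-p\|_1\le\kappa$, where $q_x$ is its $x$-marginal, and

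$$\mathrm P_q\big(x\in B,\ |h(x)-\ell_I(x)|>\delta\big)\le\kappa,$$

then $M\ge c\,\delta^{-r_0/2+\eta}$.

*Proof:* We may assume that $\delta$ is small. Put $\kappa=\frac18\int_Bp$ and $G=\{x\in B:q_x(x)\le2\sup p\}$. On $B\setminus G$ we have $p\le q_x-p$, so $\mathrm P_q(x\in G)\ge6\kappa$.

Let $E_i=\mu_i+\mathrm A_i[-1,1]^n$, where $\mathrm A_i=C\Sigma_i^{1/2}$ and $C$ is so large that component $i$ has mass at most $\kappa$ outside $E_i$. Put

$$Y_i=G\cap E_i\cap\{|h-\ell_i|\le\delta\},\qquad\gamma_i=\int_{Y_i}\mathrm N^{\mu_i}_{\Sigma_i}.$$

Then $\sum_i\alpha_i\gamma_i\ge4\kappa$, so some $i$ has both $\gamma_i\ge\kappa$ and $\alpha_i\gamma_i\ge\kappa/M$. The first inequality gives $\operatorname{vol}Y_i\ge c\operatorname{vol}E_i$. The second gives $\operatorname{vol}Y_i\ge c/M$, because $\alpha_i\mathrm N^{\mu_i}_{\Sigma_i}\le2\sup p$ on $G$. A fixed fraction of $E_i$ lies in $B$, and hence $\|\mathrm A_i\|\le C$.

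Fix an integer $J\ge2n/\eta$, and cut $E_i$ into $N^n$ congruent boxes with $N=\lceil\delta^{-1/J}\rceil$. The set $Y_i$ fills a fixed fraction of one box. Choose $x\in Y_i$ in that box and put $\mathrm A=2\mathrm A_i/N$. The points $z\in[-1,1]^n$ with $x+\mathrm Az\in Y_i$ form a set of volume at least $c$. On this set the degree $J$ Taylor polynomial of $z\mapsto(h-\ell_i)(x+\mathrm Az)$ is $O(\delta)$, since $B$ is convex and $\|\mathrm A\|^J\le C\delta$.

The Remez inequality [20] bounds the coefficients of a polynomial of degree $J$ by a constant times its supremum on any subset of the cube of volume at least $c$. Writing $h^{(k)}\circ\mathrm A$ for the tensor with $\mathrm A$ applied to every argument, we get

$$\|\mathrm A\|\le C\delta^{1/J},\qquad\|h^{(k)}(x)\circ\mathrm A\|\le C\delta\quad(2\le k\le J).\tag{10}$$

Also $\det\mathrm A\ge c\,\delta^{n/J}/M$.

It remains to show that, for small $\delta$, (10) and $x\in B$ force $\det\mathrm A\le\delta^{(r_0-\eta)/2}$. Suppose this fails along a sequence $\delta\to0$. Write the singular values of $\mathrm A$ as $\delta^{a_j/2}$, with left singular vectors $b_j$. Along a subsequence, $x$, the $b_j$ and $a$ converge, and in the limit $a_j\ge2/J$ and $\sum a_j\le r_0-\eta$.

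If $|\beta|\ge2$ and $a^T\beta<2$ in the limit, then $|\beta|<J$. By (10), the corresponding derivative is $O(\delta^{1-a^T\beta/2})$ along the sequence, so it tends to zero. The limit pair is therefore feasible, contrary to $r(x)\ge r_0$. □

### B. Lower bounds in Theorem 5

We may assume $r>0$. By lower semicontinuity, each $r_0<r$ admits a ball as in Lemma 8.

Consider a linearization bank with $\mathcal E\le\varepsilon$. Since $\omega_i$ is symmetric, $|e+\omega_i|\ge|e|$ with probability at least $1/2$ for every fixed $e$. Lemma 7 gives

$$\mathrm E_q\min\big(|h(x)-\ell_I(x)|^2/\sigma^2,\,1\big)\le C\varepsilon.\tag{11}$$

By Markov's inequality, Lemma 8 applies with $\delta=C'\sigma\sqrt\varepsilon$ when $C'$ is large and $\varepsilon$ is small. This proves the lower bounds for $M_{\rm lin}$ and $M_{\rm EKF}$.

For a free bank, $\mathrm P_q(|y-h(x)|>C'\sigma)\le\mathrm P(|v|>C')+\varepsilon$. In each component, replace the noise by a fixed value for which the probability of this event is no larger, and add that value to $\ell_i$. Lemma 8 then applies with $\delta=C'\sigma$. □

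### C. Lower bound in Theorem 6, part 1)

Put $g=\lambda^Th$ with $|\lambda|=1$. In the convex case take $\lambda$ proportional to $(1,\dots,1)$ and $W=\mathbb R^n$. In the definite case $r=d$. There we take concentric balls $U'\subset U$ in $\mathbb R^d$, of radii $\varrho$ and $2\varrho$, such that $(\lambda^T\bar h)''\ge c\mathrm I$ on $U$, and put $W=U'\times\mathbb R^{n-d}$. In either case $W$ contains a ball $B$ on which $g''$ has rank $r$.

Let $\Lambda=\log(1/\varepsilon)$. We claim that an EKF bank with $\mathcal E\le\varepsilon$ satisfies

$$\mathrm P_q(x\in W,\ \lambda^Tb>0)\le C\Lambda^8\varepsilon.\tag{12}$$

A tangent lies below a convex function. So in the convex case the probability is zero, and in the definite case only components with $(\mu_i)_{1:d}\notin U$ contribute.

For such a component write $x=\mu_i+\mathrm AZ$ with $Z\sim\mathrm N(0,\mathrm I)$, and let $\mathrm A'$ consist of the first $d$ rows of $\mathrm A$. If $\|\mathrm A'\|<\varrho/\Lambda$, then $x\in W$ forces $|Z|>\Lambda$. Otherwise choose $w$ with $|w|\le1/\Lambda$ and $|\mathrm A'w|=\varrho/\Lambda^2$. For $x\in W$, the second difference of $g$ at the points $x$, $x\pm\mathrm Aw$ is at least $c\Lambda^{-4}$. Hence $|h-\ell_i|\ge c'\Lambda^{-4}$ at one of these points. On $|Z|\le\Lambda$, a shift by $\pm w$ changes the standard Gaussian density by a bounded factor. In both cases, therefore,

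$$\mathrm P_q(x\in W\mid I=i)\le\mathrm P(|Z|>\Lambda)+C\,\mathrm P_q\big(|h-\ell_i|\ge c'\Lambda^{-4}\mid I=i\big).$$

Summing with weights $\alpha_i$ and using (11) and $\sigma\le1$ proves (12).

Conditioning both laws on $x\in W$ increases their distance by at most a constant factor and preserves the independence of $v$ and $b$. Apply Lemma 7 to the conditioned laws. Together with (12) it gives

$$\mathrm E_q\big(\min(|\lambda^Tb|,1)\,1_{x\in W}\big)\le C\Lambda^8\varepsilon.$$

Lemma 8 now applies to $g$ and the maps $\lambda^T\ell_i$, with $r_0=r$ and $\delta=C'\Lambda^8\sigma\varepsilon$. □

### D. Lower bound in Theorem 6, part 3)

Put $\zeta=(x-\mu_I)_{1:d}$. Then $b=-\bar h(\zeta)/\sigma$, and $|\zeta|^2\le C\sigma|b|$ because $\bar h$ has no nontrivial zero. Define

$$\bar\Sigma=\mathrm E_q(\zeta\zeta^T1_{|b|\le1})+\sigma\varepsilon\mathrm I.$$

The two bounds of Lemma 7 give $\operatorname{tr}\bar\Sigma\le C\sigma\sqrt\varepsilon$ and $|\operatorname{tr}(\mathrm H_j\bar\Sigma)|\le C\sigma\varepsilon$. Thus a fixed multiple of $\bar\Sigma$ is feasible in (8), and $\det\bar\Sigma\le CV$.

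By Markov's inequality, $\zeta^T\bar\Sigma^{-1}\zeta\le4d$ with probability at least $3/4-C\varepsilon$. So a union of $M$ ellipsoids, each of volume at most $C\sqrt V$, carries at least half of the true law of $x_{1:d}$ when $\varepsilon$ is small. That law has a bounded density. Hence $M\sqrt V\ge c$. □

## V. Gaussian Mixture Approximation

### A. Cells and lattices

Fix integers $J\ge4$ and $K\ge3$. For small $\delta>0$ put

$$s=\delta^{1/J},\qquad L=\log(1/\delta),\qquad\mathrm G_x=\operatorname{diag}(\tau(x)\mathrm I_d,\mathrm I_{n-d}),$$
$$X=\{|x|\le L,\ \tau\ge\delta^K\},\qquad X'=\{|x|\le2L,\ \tau\ge\delta^K/2\}.$$

Write the prior as $p=\nu*\mathrm N^0_{\mathrm Q_0}$, with $\nu$ a probability measure and $\mathrm Q_0>0$. In Lemmas 9–11 and Theorem 12, the constants and the required smallness of $\delta$ depend on $h,p_v,\mathrm Q_0,J,K$. They do not depend on $\nu$ or $\sigma$.

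A *frame* is a continuous family of nonsingular matrices $\mathrm B_x$, $x\in X'$, with two properties. First, $\|\mathrm G_x^{-1}\mathrm B_x\|\le1/2$. Second, writing $|u|_x=|\mathrm B_x^{-1}u|$, the norms $|\cdot|_x$ and $|\cdot|_{x'}$ agree within a factor of 2 whenever $x\in X$ and $|x'-x|_x\le1$. Since $\tau$ is 1-Lipschitz, $\mathrm B_x=\mathrm G_x/2$ is a frame.

*Lemma 9 (Adapted frame):* There is a frame such that, for $x\in X$,

$$|\det\mathrm B_x|\ge L^{-C}s^n\tau(x)^d\delta^{r/2},$$

and $g(z)=h(x+\mathrm B_xz)-h(x)-h'(x)\mathrm B_xz$ satisfies $\|g^{(k)}(z)\|\le C_k\delta$ for $|z|\le1$ and all $k\ge0$.

*Proof:* See Appendix B. □

A smooth function $f\ge0$ is *tame* if

$$\|f^{(k)}\|\le C_{k,\gamma}f^{1-\gamma}\qquad\text{for all }k\ge0,\ 0<\gamma<1,$$

with constants as above. Tameness is preserved by products, and by composition with maps whose derivatives of each positive order are bounded. A Gaussian density is tame, so $p$ and $p_v$ are tame by Jensen's inequality.

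Let $\psi(t)=e^{-1/t}1_{t>0}$ and

$$\theta(z)=\frac{\psi(\frac14-|z|^2)}{\psi(\frac14-|z|^2)+\psi(|z|^2-\frac1{16})}.$$

This function equals 1 for $|z|\le1/4$ and 0 for $|z|\ge1/2$. Both $\theta$ and $1-\theta$ are tame.

*Lemma 10 (Partition of the prior):* For any frame there are finitely many points $x_i\in X$ and functions $\chi_i\ge0$ with $1_X\le\sum\chi_i\le1$ such that the following holds. With $\mathrm B_i=\mathrm B_{x_i}$, the functions $f_i(z)=(\chi_ip)(x_i+\mathrm B_iz)$ are tame and supported in $|z|\le1/2$, and

$$\sum_i|\det\mathrm B_i|\,\tau(x_i)^{-d}\le L^C.\tag{13}$$

*Proof:* Put $E(x,t)=\{x':|x'-x|_x<t\}$. Choose a maximal disjoint family $E(x_i,1/20)$ with $x_i\in X$. These sets lie in $X'$, and on each $\tau$ is comparable to $\tau(x_i)$. Thus (13) follows from $\int_{X'}\tau^{-d}\le L^C$.

If $x,x'\in X$ and $E(x,1)$ meets $E(x',1)$, their norms agree within a factor of 4. By maximality, the sets $E(x_i,1/4)$ therefore cover $X$. By comparison of volumes, each $E(x_i,1)$ meets a bounded number of the others. Put

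$$\theta_i(x)=\theta(\mathrm B_i^{-1}(x-x_i)),\qquad\chi_i=\theta_i\prod_{j<i}(1-\theta_j).$$

Then $\sum\chi_i=1-\prod(1-\theta_i)$, and each $f_i$ is a product of a bounded number of tame functions. □

The marginal density of $x_{1:d}$ is bounded, so the prior mass omitted by this partition is at most $C\delta^K+\mathrm P(|x|>L)$.

*Lemma 11 (Splitting on a lattice):* Let $f$ be tame and supported in a ball of radius $CL$. Let $\mathrm A$ be nonsingular with $\|\mathrm A\|\le s$. There are at most $L^Cs^{-n}/|\det\mathrm A|$ points $u\in\operatorname{supp}f$ and weights $c_u>0$ such that, with $\mathrm N_u=\mathrm N^u_{\mathrm{AA}^T}$:

1) For a polynomial $P$ of degree at most 3, and $\tilde P(\xi)=\mathrm EP(Z+\xi)$ with $Z\sim\mathrm N(0,\mathrm I)$,
$$\Big\|\sum_uc_u\mathrm N_u(z)P(\mathrm A^{-1}(z-u))-\tilde P(-\mathrm A^T\nabla)f\Big\|_1\le C_P\delta^K.$$

2) If $g$ is smooth near $\operatorname{supp}f$, with $\|g^{(k)}\|\le C_k\delta$ there for all $k\ge0$, then there are vectors $o_u$ with
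$$|o_u|\le C\delta,\qquad\Big\|\sum_uc_uo_u\mathrm N_u-fg\Big\|_1\le C\delta^K.$$

*Proof:* See Appendix C. □

We also need an estimate that retains cancellation. Let $f$ vanish outside a set $W$ on which $g$ is defined, and put $e_u=g-\ell_u$. Taylor's formula gives $\|p_\sigma(\cdot+e)-p_\sigma-e^T\nabla p_\sigma\|_1\le C|e|^2/\sigma^2$. Hence

$$\begin{aligned}&\iint\Big|f(z)p_\sigma(y-g(z))-\sum_uc_u\mathrm N_u(z)p_\sigma(y-\ell_u(z))\Big|\,\mathrm dy\,\mathrm dz\\&\quad\le\Big\|f-\sum_uc_u\mathrm N_u\Big\|_1+\frac C\sigma\int_W\Big|\sum_uc_u\mathrm N_ue_u\Big|+\frac C{\sigma^2}\int_W\sum_uc_u\mathrm N_u|e_u|^2.\end{aligned}\tag{14}$$

The last two terms are the shift and the widening. In each construction below we normalize the weights at the end, which at most doubles the error. An empty mixture is replaced by any single component, for which the same statement holds.

### B. Upper bounds in Theorem 5

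*Theorem 12 (Bank with offsets):* For small $\delta\le\sigma$ there is a linearization bank with at most $L^C\delta^{-r/2-3n/J}$ components and

$$\mathcal E\le C(\delta/\sigma)^2+2\,\mathrm P(|x|>L).\tag{15}$$

The EKF bank with the same weights, means and covariances satisfies (15) with $\delta/\sigma$ in place of $(\delta/\sigma)^2$.

*Proof:* Take $K=3$ and apply Lemma 10 to the frame of Lemma 9. Let $t_i$ be the tangent of $h$ at $x_i$, and put $g_i(z)=(h-t_i)(x_i+\mathrm B_iz)$. Apply Lemma 11 to $f_i$ and $g_i$ with $\mathrm A=s\mathrm I$. The components are

$$\begin{aligned}\alpha_{iu}&\propto|\det\mathrm B_i|\,c_{iu},&\mu_{iu}&=x_i+\mathrm B_iu,\\\Sigma_{iu}&=s^2\mathrm B_i\mathrm B_i^T,&\ell_{iu}&=t_i+o_{iu},\qquad\Omega_{iu}=0.\end{aligned}\tag{16}$$

By (13) there are at most $L^Cs^{-n}\delta^{-r/2}$ cells. Each has at most $L^Cs^{-2n}$ components.

Use (14) in the coordinates of cell $i$, with $W$ the unit ball. There $e_u=g_i-o_{iu}=O(\delta)$, and

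$$\sum_uc_{iu}\mathrm N_ue_u=g_i\Big(\sum_uc_{iu}\mathrm N_u-f_i\Big)+\Big(f_ig_i-\sum_uc_{iu}o_{iu}\mathrm N_u\Big).$$

Both terms are $O(\delta^3)$ in $L^1(W)$. The error of the cell is therefore at most

$$C|\det\mathrm B_i|\Big(\delta^3/\sigma+(\delta/\sigma)^2\int f_i\Big).$$

Sum over $i$, using (13) and $L^C\delta^3/\sigma\le(\delta/\sigma)^2$. Adding the omitted mass and normalizing gives (15).

For the EKF bank, $e_u(z)=g_i(z)-g_i(u)-g_i'(u)(z-u)$ is also $O(\delta)$ on $W$. The shift term in (14) then totals $O(\delta/\sigma)$. □

For a fixed GM prior, $\mathrm P(|x|>L)$ decays faster than every power of $\delta$. Take $J$ large, and choose $\delta=c\sigma\sqrt\varepsilon$ or $\delta=c\sigma\varepsilon$. This proves the upper bounds for $M_{\rm lin}$ and $M_{\rm EKF}$, and completes Theorem 6, part 1).

For a free bank take $\delta=\sigma\varepsilon^{1/J}$ and $K=J+1$, and construct the cells in the same way. In the affine coordinates $z$ and $w=(y-t_i(x))/\sigma$, the contribution of cell $i$ to the true joint density is $|\det\mathrm B_i|$ times

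$$f_i(z)\,p_v\big(w-g_i(z)/\sigma\big).$$

This function is tame because $\delta\le\sigma$. Multiplying it by $\theta(w/4L)$ loses mass $O(\delta^K)$. Lemma 11 in dimension $n+m$, with $\mathrm A=s\mathrm I$, approximates the product by $L^Cs^{-2(n+m)}$ Gaussians. In the original coordinates these form a free bank. Its error is at most $L^C\delta^{J+1}\le\varepsilon$, and its size is at most $L^C\delta^{-r/2-(3n+2m)/J}$. Since $J$ is arbitrary, Theorem 5 is proved. □

### C. Upper bounds in Theorem 6, parts 2) and 3)

Take $\delta=\sigma\sqrt\varepsilon$ and $K=3$. We use Lemma 11 with

$$\mathrm A=\operatorname{diag}(\Sigma^{1/2},s\mathrm I_{n-d}),\qquad0<\Sigma\le s^2\delta\,\mathrm I_d.$$

Put $\zeta=(z-u)_{1:d}$. For $P(w)=w_aw_b$ we have $\tilde P(\xi)=1_{a=b}+\xi_a\xi_b$. For a cubic monomial, $\tilde P$ has no constant term. Each of the first $d$ entries of $\mathrm A^T\nabla$ carries a factor $O(s\sqrt\delta)$. Consequently the three functions

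$$\sum_uc_u\mathrm N_u\zeta\zeta^T-f\Sigma,\qquad\sum_uc_u\mathrm N_u\zeta^{\otimes3},\qquad\sum_uc_u\mathrm N_u|\zeta|^4\tag{17}$$

have $L^1$ norm at most $L^Cs^4\delta^2$. For the third this follows by direct integration.

*Part 3).* Let $\Sigma_*$ attain (8). It is positive definite, because a small multiple of $\mathrm I$ is feasible. Work in the original coordinates, with $\Sigma=s^2\Sigma_*$, $f(x)=p(x)\theta(x/4L)$ and $W=\mathbb R^n$. The $j$th entry of the EKF error $e_u$ is $\frac12\zeta^T\mathrm H_j\zeta$. By (8), (14) and (17),

$$\mathcal E\le C\delta^3+Cs^2\varepsilon+L^Cs^4\delta^2/\sigma^2.$$

This is at most $\varepsilon$ for small $\varepsilon$. The number of components is at most $L^Cs^{-2n}V^{-1/2}$, and $J$ is arbitrary.

*Part 2).* After multiplying $\mathrm S$ by a constant, its values lie in a compact subset of the interior of the convex hull of finitely many matrices $0<\mathrm S_l\le\mathrm I$. On that interior there are smooth positive weights $w_l$, for example those of maximum entropy, with

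$$\sum_lw_l(\mathrm S)=1,\qquad\sum_lw_l(\mathrm S)\mathrm S_l=\mathrm S.$$

Apply Lemma 10 to the frame $\mathrm G_x/2$, which gives at most $L^C$ cells. In each cell the functions $w_l(\mathrm S)f_i$ are tame. Split the $l$th one with $\Sigma=s^2\delta\,\mathrm S_l$, and use the tangent at each mean.

Put $g(z)=h(x_i+\mathrm B_iz)$. By (2), its derivatives of orders 2, 3 and 4 are at most $L^C$ on the unit ball $W$. Expanding about $z$ gives

$$e_u(z)=\tfrac12g''(z)[\zeta,\zeta]-\tfrac13g'''(z)[\zeta,\zeta,\zeta]+O(L^C|\zeta|^4).$$

Sum over $l$ and $u$ and use (17). Up to $L^Cs^4\delta^2$ in $L^1(W)$, the $j$th entry of $\sum c_u\mathrm N_ue_u$ equals

$$\tfrac12s^2\delta f_i\operatorname{tr}(\mathrm S\,g_j''),$$

where the Hessian is taken in the first $d$ variables. This is zero by hypothesis. Now (13), (14) and (17) give $\mathcal E\le L^C(\delta^3+s^4\delta^2/\sigma^2)\le\varepsilon$ for small $\varepsilon$. The number of components is at most $L^Cs^{-2n}\delta^{-d/2}$. This completes the proof of Theorem 6. □

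## VI. Gaussian Mixture Filter with Offsets

The cells and the lattices in (16) do not depend on the prior. The bank can therefore be refitted at each time, and no separate reduction step is needed.

---

**Algorithm 1** Gaussian mixture filter with offsets

Start from the GM of $x_0$.

**for** $k=1$ to $k_{\max}$ **do**

1) *Prediction:* propagate the mixture exactly through (1a).
2) *Approximation:* form the bank (16) for $h_k$ and the predicted mixture.
3) *Update:* condition the bank on $y_k$ by Kalman updates.

**end for**

---

*Theorem 13 (Convergence rate of the filter):* Fix $k_{\max}$. Assume that all components of the noises in (1) have positive definite covariances, and that each $h_k$ satisfies assumption 2) and has nonlinear dimension at most $r$. For every $\eta>0$ there are $C,\varepsilon_0>0$ such that, for $0<\sigma\le1$ and $0<\varepsilon\le\varepsilon_0$, Algorithm 1 with suitable $J$ and $\delta$ holds at most $C(\sigma^2\varepsilon)^{-r/4-\eta}$ components and satisfies

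$$\mathrm E\,\|p(\cdot|y_{1:k})-q(\cdot|y_{1:k})\|_1\le\varepsilon,\qquad1\le k\le k_{\max}.$$

*Proof:* Every predicted mixture has the form $\nu*\mathrm N^0_{\mathrm Q_0}$ for one fixed $\mathrm Q_0>0$, so Theorem 12 applies with uniform constants. The successive banks define a joint law of $(x_k,y_{1:k})$. Let $\mathcal E_k$ be its $L^1$ distance from the true law, with $\mathcal E_0=0$.

Applying the exact transition and measurement kernels to both laws does not increase their distance. Replacing the exact update by the bank costs the average of (15) over the approximate law of the past. Under the approximate prediction, the event $|x_k|>L$ has probability at most $\mathrm P(|x_k|>L)+\mathcal E_{k-1}$. Hence

$$\mathcal E_k\le3\mathcal E_{k-1}+C(\delta/\sigma)^2+2\,\mathrm P(|x_k|>L).$$

The true law of $x_k$ is a GM that does not depend on $\sigma$. Take $\delta=c\sigma\sqrt\varepsilon$ and $J$ large, and use (4). □

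## VII. Examples

For fixed $\sigma$, write the least error with $M$ components as $M^{-\gamma+o(1)}$. Theorems 4–6 give the following values of $\gamma$.

| Nonlinear part of the measurement | $r$ | EKF bank | Linearization bank |
|---|---|---|---|
| One range in $\mathbb R^d$, $d\ge2$ | $d-1$ | $2/(d-1)$ | $4/(d-1)$ |
| Ranges to two or more stations, $d\ge2$ | $d$ | $2/d$ | $4/d$ |
| Logarithms of ranges in $\mathbb R^2$ | 2 | 2 | 2 |
| $\xi_1^2+\xi_2^2$ | 2 | 1 | 2 |
| $\xi_1^2-\xi_2^2$ | 2 | 2 | 2 |

A range is convex, and the kernel of its Hessian is the radial direction. The functions in the third and fifth rows are harmonic, so $\mathrm S=\mathrm I$ works in Theorem 6. The simulation in [4] has $n=4$, $d=2$ and one range. For that model $r=1$, and the two exponents are 2 and 4.

To obtain intermediate exponents, let $k\ge1$ and $d=k+2$. In the variables $\xi_1,\dots,\xi_k,u,w$ put

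$$\bar h=\big(\xi_1^2,\ \xi_2^2+\xi_1u,\ \dots,\ \xi_k^2+\xi_{k-1}u,\ u^2-w^2,\ uw\big).$$

This map has no nontrivial zero, and $r=d$. Put $\delta=\sigma\sqrt\varepsilon$. The constraints in (8) imply

$$\Sigma_{11}\le C\sigma\varepsilon,\qquad\Sigma_{jj}\le C\sigma\varepsilon+\sqrt{\delta\,\Sigma_{j-1,j-1}}\quad(2\le j\le k).$$

Thus $\Sigma_{jj}\le C\delta\varepsilon^{2^{-j}}$, and Hadamard's inequality gives $V\le C\delta^d\varepsilon^{1-2^{-k}}$.

For the reverse bound, give $u$ and $w$ variance $\delta$. Set $\Sigma_{11}=\sigma\varepsilon$ and $\Sigma_{jj}=\sqrt{\delta\Sigma_{j-1,j-1}}/(2k)$. Give $\xi_j$ and $u$ correlation $-1/(2k)$ for $j<k$, and set all other correlations to zero. The correlation matrix has eigenvalues in $[1/2,3/2]$, and all traces in (8) except the first vanish. A fixed multiple of this matrix is feasible. Therefore

$$M_{\rm EKF}\simeq(\sigma^2\varepsilon)^{-d/4}\,\varepsilon^{-(1-2^{-k})/2},$$

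which lies strictly between the bounds in (7). For $k=2$ it is $\sigma^{-2}\varepsilon^{-11/8}$. The repeated square roots are the mechanism behind Sturm's error bounds for linear matrix inequalities [21].

## VIII. Conclusion

For each smooth measurement function satisfying (2), we have found the exponent of the smallest linearization bank and of the smallest free bank. The relevant dimension is $r$, which can be less than the number of nonlinear coordinates. For convex measurements such as ranges, offsets double the best order attainable with EKFs. For elliptic measurements with $r=d$, EKFs already attain the best order of any linearization. Going beyond that order requires filters that use less than the full measurement noise.

The results count components rather than operations. Their constants depend on the model and may be large. The lower bounds do not cover splits that depend on the observed value, or the error of the normalized posterior alone. Outside the cases settled by Theorem 6, the exact exponent of the EKF bank remains open within the bounds (7).

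## Appendix A. Properties of the Nonlinear Dimension

*Proof of Theorem 4:* 1) Affine invariance is clear. Replacing $a_j$ by $\min(a_j,2)$ preserves (5). So does Gram–Schmidt orthonormalization in order of increasing weight, because each new vector is a combination of old vectors of no greater weight. We may thus restrict to a compact set of pairs. A limit of feasible pairs at converging points is feasible, since the inequality $a^T\beta<2$ is strict. This gives attainment and lower semicontinuity.

2) Take a feasible pair with $a\in[0,2]^n$. For $0<t<2$, the spaces $\operatorname{span}\{b_j:a_j<t\}$ and $\operatorname{span}\{b_j:a_j\le2-t\}$ are allowed in the definition of $\rho$. Integrating the sum of their codimensions over $t$ gives $2\sum a_j\ge2\rho$.

Now let $h$ be quadratic and let $U_1,U_2$ attain $\rho$. By symmetry, $h''[U_1\cap U_2,U_1+U_2]=0$. Give weight 0 to a basis of $U_1\cap U_2$, weight 1 to vectors extending it to $U_1+U_2$, and weight 2 to the remaining vectors. This pair is feasible and has total weight $\rho$.

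3) The lower bound follows from 2). For the upper bound we use the classical relative nullity argument [22]. In both cases $\mathcal K(x)=\ker\sum_jh_j''(x)$ is the common kernel of the Hessians. It is a smooth distribution on the dense open set where its dimension is locally constant.

Let $u,u'$ be sections of $\mathcal K$. Differentiating $h''[u,w]=0$ in direction $w'$, with $w$ constant, gives

$$h'''[w',u,w]+h''[\partial_{w'}u,w]=0.$$

Taking $w=u'(x)$ shows that $h'''[\cdot,u,u']=0$. Taking $w'=u'(x)$ then shows that $\partial_{u'}u\in\mathcal K$. Thus $\mathcal K$ is integrable and its leaves are open subsets of affine subspaces. Along each leaf $h'$ is constant. Weight 0 on $\mathcal K(x)$ and weight 1 on a complement are therefore feasible. Lower semicontinuity extends the bound by the maximal rank to all of $\mathcal D$. □

## Appendix B. Construction of the Adapted Frame

The largest ellipsoid on which $h$ is nearly affine need not be unique, and it may change abruptly with $x$. We add a small convex penalty that selects a slowly varying one.

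*Proof of Lemma 9:* With Frobenius norms, define

$$\Phi_x(\mathrm A)=\max\Big\{s^{-1}\|\mathrm G_x^{-1}\mathrm A\|,\ \max_{2\le k\le J}\big(\delta^{-1}\|h^{(k)}(x)\circ\mathrm A\|\big)^{1/k}\Big\}.$$

This function is homogeneous of degree one and depends only on $\mathrm{AA}^T$.

*Flatness.* Let $x\in X'$, $\Phi_x(\mathrm A)=1$ and $x'=x+\mathrm Az$ with $|z|\le1$. Then $|\tau(x')-\tau(x)|\le s\tau(x)|z|$. For each fixed $k>J$, condition (2) gives

$$\|h^{(k)}(x')\circ\mathrm A\|\le L^{C_k}s^k\le C_k'\delta.$$

For $2\le k\le J$, Taylor's formula now gives $\|h^{(k)}(x')\circ\mathrm A\|\le\delta(1+C|z|)$. In particular,

$$\Phi_{x'}(\mathrm A)\le1+C|z|.\tag{18}$$

*Choice of shape.* On positive definite matrices of determinant one use the distance $\operatorname{dist}(\Gamma,\Gamma')=\|\log(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})\|$. Geodesics have the form $\mathrm Ae^{t\mathrm D}\mathrm A^T$ with $\mathrm D$ diagonal. The midpoint $\Gamma''$ of $\Gamma$ and $\Gamma'$ satisfies [23, Ch. 6]

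$$\operatorname{dist}(\Gamma'',\mathrm I)^2\le\tfrac12\operatorname{dist}(\Gamma,\mathrm I)^2+\tfrac12\operatorname{dist}(\Gamma',\mathrm I)^2-\tfrac14\operatorname{dist}(\Gamma,\Gamma')^2.$$

Along a geodesic, each squared norm in $\Phi_x$ is a sum of exponentials with nonnegative coefficients. Hence $\log\Phi_x(\Gamma^{1/2})$ is geodesically convex. It is also at least $\log\|\Gamma^{1/2}\|\ge0$. It follows that

$$\Psi_x(\Gamma)=\log\Phi_x(\Gamma^{1/2})+L^{-2}\operatorname{dist}(\Gamma,\mathrm I)^2$$

has a unique minimizer $\Gamma_x$, which is continuous in $x$. Denote the minimum by $\Psi_x^*$. The midpoint inequality gives

$$\Psi_x(\Gamma)\ge\Psi_x^*+\operatorname{dist}(\Gamma,\Gamma_x)^2/(2L^2).\tag{19}$$

Put $\mathrm A_x=\Gamma_x^{1/2}/\Phi_x(\Gamma_x^{1/2})$, so that $\Phi_x(\mathrm A_x)=1$.

*Volume.* Let $x\in X'$. Apply Theorem 4, part 1), to $z\mapsto h(x+\mathrm G_xz)$ at $z=0$. It gives an orthogonal matrix $\mathrm O$ and feasible weights $a\in[0,2]^n$ with $\sum a_j\le r$. By (2) and (5), the matrix

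$$\mathrm A=s\,\mathrm G_x\mathrm O\operatorname{diag}(\delta^{a_j/2})$$

has $\Phi_x(\mathrm A)\le L^C$. Its singular values lie in $[\delta^C,1]$, so the penalty at $\mathrm{AA}^T/|\det\mathrm A|^{2/n}$ is bounded. Thus

$$\Psi_x^*\le C\log L-\tfrac1n\log|\det\mathrm A|,$$

and

$$\det\mathrm A_x\ge e^{-n\Psi_x^*}\ge L^{-C}s^n\tau(x)^d\delta^{r/2}.$$

Moreover, $\log\|\Gamma_x^{1/2}\|\le\Psi_x^*\le CL$. Since $\det\Gamma_x=1$, this gives $\operatorname{dist}(\Gamma_x,\mathrm I)\le CL$.

*Slow variation.* Let $t=c_0L^{-2}$, $x\in X$ and $x'=x+\mathrm A_xz$ with $|z|\le t$. Then $x'\in X'$. Suppose first that the norms $|\mathrm A_x^{-1}\cdot|$ and $|\mathrm A_{x'}^{-1}\cdot|$ agree within a factor of 2. Then (18) applies from either point to the other, and gives

$$\Psi_{x'}(\Gamma_x)\le\Psi_x^*+Ct,\qquad\Psi_x(\Gamma_{x'})\le\Psi_{x'}^*+Ct.$$

So $|\Psi_x^*-\Psi_{x'}^*|\le Ct$, and (19) gives $\operatorname{dist}(\Gamma_x,\Gamma_{x'})\le C\sqrt{c_0}$. The two penalties differ by at most $C\sqrt{c_0}$. Hence so do $\log\Phi_x(\Gamma_x^{1/2})$ and $\log\Phi_{x'}(\Gamma_{x'}^{1/2})$.

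The two norms therefore agree within a factor $e^{C\sqrt{c_0}}$, which is less than $3/2$ for small $c_0$. They coincide at $z=0$, so continuity along segments shows that the supposition holds for all $|z|\le t$. The family $\mathrm B_x=t\mathrm A_x$ is the required frame. □

## Appendix C. Splitting on a Lattice

*Proof of Lemma 11:* Fix an integer $J'>\max(n,(K+1)J)$ and define

$$\Delta_{\mathrm A}=\tfrac12\operatorname{tr}(\mathrm{AA}^T\nabla^2),\qquad T=\sum_{j<J'}(-\Delta_{\mathrm A})^j/j!.$$

We keep the points $u\in s\mathrm A\mathbb Z^n$ at which $f(u)\ge\delta^{K+1}$, and put

$$c_u=s^n|\det\mathrm A|\,Tf(u),\qquad o_u=T(fg)(u)/Tf(u).$$

Use tameness with $\gamma=1/((K+1)J)$. At a kept point $f^{-\gamma}\le1/s$, so

$$|Tf-f|\le Cs^2f^{1-\gamma}\le Csf,\qquad|T(fg)|\le C\delta f.$$

Thus $c_u>0$ and $|o_u|\le C\delta$. At the other lattice points of the support, $|Tf|$ and $|T(fg)|$ are at most $C\delta^{K+1-1/J}$. The support contains at most $L^Cs^{-n}/|\det\mathrm A|$ lattice points. Restoring the omitted points therefore changes the sums in 1) and 2) by $O(\delta^K)$ in $L^1$, and we may sum over the full lattice.

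Let $\varphi$ be $f$ or $fg$. The sum to be estimated is $s^n\sum_{w\in s\mathbb Z^n}F_z(w)$, where

$$F_z(w)=|\det\mathrm A|\,T\varphi(\mathrm Aw)\,\mathrm N^{\mathrm Aw}_{\mathrm{AA}^T}(z)\,P(\mathrm A^{-1}z-w).$$

By Poisson summation and $J'$ integrations by parts, it differs from $\int F_z(w)\,\mathrm dw$ by at most $Cs^{J'}\|F_z^{(J')}\|_1$. The derivatives of $\varphi$ are bounded and its support has volume at most $L^C$. So the integral of this bound over $z$ is at most $L^Cs^{J'}=O(\delta^K)$.

Gaussian integration by parts gives

$$\int F_z(w)\,\mathrm dw=\mathrm E\big(P(Z)\,T\varphi(z-\mathrm AZ)\big)=\tilde P(-\mathrm A^T\nabla)\,e^{\Delta_{\mathrm A}}T\varphi(z),$$

where $e^{t\Delta_{\mathrm A}}$ is convolution with $\mathrm N^0_{t\mathrm{AA}^T}$. Finally,

$$e^{\Delta_{\mathrm A}}T\varphi-\varphi=\int_0^1e^{t\Delta_{\mathrm A}}\,\frac{\Delta_{\mathrm A}(-t\Delta_{\mathrm A})^{J'-1}}{(J'-1)!}\,\varphi\,\mathrm dt.$$

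This function and its derivatives up to order 3 have $L^1$ norm at most $L^Cs^{2J'}=O(\delta^K)$. Taking $\varphi=f$ proves 1). Taking $\varphi=fg$ and $P=1$ proves 2). □
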